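# Optimal bases for coefficientwise inference about the mean of a Gaussian process in functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much is lost when a confidence band for a functional mean is assembled from Bonferroni intervals for its coefficients in an orthonormal basis. The same quantity governs the worst-case uniform error of thresholding. In the Fourier, Haar and Karhunen–Loève bases the loss is unbounded. We prove that for every Gaussian process and every band shape there is an orthonormal basis in which the loss is a universal constant. For bands of constant shape, the basis can be chosen so that thresholding also adapts to the smoothness of the mean.

We also find the exact price of selecting the basis. With $m$ design points and a fixed confidence level, the best rule based on $n$ curves loses a worst-case factor of order $\sqrt{1+(\log m)/n}$. Any fixed library of $e^{O(m)}$ bases loses a factor of order $\sqrt{\log m}$. A fully data-driven band has finite-sample coverage and, once $n\gtrsim\log m$, optimal width up to a constant.

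## 1. Introduction

In this paper we study how the choice of basis affects thresholded estimators and confidence bands for the mean of a stochastic process. Formally, we observe
$$Y_i(t)=f(t)+Z_i(t)+\varepsilon_i(t),\qquad t\in T=\{t_1,\dots,t_m\},\quad 1\le i\le n. \tag{1}$$
The $Z_i$ are independent copies of a centered Gaussian process $Z$. The errors $\varepsilon_i(t)$ are independent $N(0,\sigma_\varepsilon^2)$ variables, independent of the $Z_i$, with $\sigma_\varepsilon\ge0$. We write $\Sigma$ for the covariance matrix of $W=Z+\varepsilon$ and assume only that its diagonal is positive.

Bunea, Wegkamp and Ivanescu (2009) expand the curves in an orthonormal basis $(\phi_k)$. They bound the error of each coefficient by a Bonferroni level $r_k$ and return to the time domain by the triangle inequality. Their bands have half-widths that are multiples of partial sums of $\sum_k r_k|\phi_k(t)|$. The method needs only the variances of the coefficients, and the basis is selected from a library to fit $f$.

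Both the union bound and the triangle inequality ignore correlations, and the resulting waste depends on the basis. We ask whether there is always a basis in which these two steps cost only a constant factor. Our contribution is twofold:

1. We show that such a basis exists, with no regularity assumption on the process or the design.
2. We determine, up to universal constants, how well it can be learned from $n$ curves and how well it can be replaced by a library of $L$ bases.

Several other routes to simultaneous bands have been developed. Degras (2011) calibrates the supremum by simulation. Telschow and Schwartzman (2022) and Liebl and Reimherr (2023) use crossing formulas for smooth processes. Lopes, Lin and Müller (2020) bootstrap simultaneous intervals for the coefficients in a given basis. Choi and Reimherr (2018) study rectangles and ellipsoids in the Karhunen–Loève basis; their band requires the square roots of the eigenvalues to be summable, which excludes Brownian motion. These works do not optimize over the basis.

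The closest result is the majorizing measure theorem of Talagrand (1987, 2014), on which we rely. It says that a well-organized union bound over increments recovers the supremum of any Gaussian process up to a constant. Borst, Dadush, Olver and Sinha (2021) phrase it as a Bonferroni allocation on the edges of a spanning tree. Xu (2026) treats envelopes that vary with location.

These increments are not orthogonal contrasts, so they do not give an orthonormal expansion to threshold. Orthonormal Haar-type systems on partition trees are well known (Girardi and Sweldens, 1997; Gavish, Nadler and Coifman, 2010). However, Talagrand's cells have doubly exponentially many children, and splitting them in halves costs the logarithm of that number. Our main new tool is Lemma 1, which removes this cost. To our knowledge, neither the resulting orthonormal form of Talagrand's theorem nor the selection rates have appeared before.

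Section 2.1 fixes notation and Section 2.2 constructs the bases. Section 2.3 gives oracle inequalities for known covariance. Section 2.4 treats basis selection, and Section 2.5 gives the confidence bands. Section 3 examines standard bases. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Preliminaries

Throughout, $m\ge4$, $0<\alpha\le1/2$ and $a=\sqrt{\log(1/\alpha)}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. Inequalities between functions hold pointwise.

A *basis* is orthonormal for $\langle g,h\rangle=m^{-1}\sum_t g(t)h(t)$. We put $\|g\|_1=\langle|g|,1\rangle$ and $\|g\|_\infty=\max_t|g(t)|$. For a centered Gaussian vector $X$, let $q_\alpha(X)$ be the $(1-\alpha)$-quantile of $\|X\|_\infty$, and let $\sigma(X)$ be the largest standard deviation of a coordinate.

Given a basis, set
$$\mu_k=\langle f,\phi_k\rangle,\qquad \hat\mu_k=\langle\bar Y,\phi_k\rangle,\qquad \sigma_k^2=\operatorname{Var}\langle W,\phi_k\rangle .$$
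An *allocation* consists of numbers $\alpha_k>0$ with sum at most $\alpha$. With $z(\cdot)$ the upper standard normal quantile, define
$$r_k=\frac{\sigma_k\,z(\alpha_k/2)}{\sqrt n},\qquad B(t)=\sum_k r_k|\phi_k(t)|,\qquad \hat f=\sum_k\hat\mu_k\mathbf 1\{|\hat\mu_k|>2r_k\}\phi_k . \tag{2}$$

The event $\Omega=\{|\hat\mu_k-\mu_k|\le r_k\text{ for all }k\}$ has probability at least $1-\alpha$. On $\Omega$, coefficients with $|\mu_k|\le r_k$ are set to zero, and the others are estimated to within $3r_k$. Thus, as in Bunea, Wegkamp and Ivanescu (2009),
$$|\bar Y-f|\le B,\qquad |\hat f-f|\le3\sum_k\min(|\mu_k|,r_k)|\phi_k|\le3B\qquad\text{on }\Omega. \tag{3}$$
The last bound is attained up to the factor 3. Indeed, for $f=\sum_kr_k\operatorname{sgn}(\phi_k(t))\phi_k$ we have $\hat f=0$ on $\Omega$, and the error at $t$ equals $B(t)$. So $B$ is both the half-width of the untruncated band and the worst-case error of thresholding.

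Our benchmark is the following. Call $b:T\to(0,\infty)$ an *envelope* if $\mathbb P(|\bar Y-f|\le b)\ge1-\alpha$. The smallest envelope proportional to a given shape $w>0$ is $q_\alpha(W/w)\,w/\sqrt n$. No other center permits a smaller nonrandom half-width uniformly in $f$, because $\bar Y$ is minimax for bowl-shaped losses (van der Vaart, 1998, Proposition 8.6).

Bunea, Wegkamp and Ivanescu take $\alpha_k=\alpha/m$. We will mostly use
$$\alpha_k=\frac{\alpha}{k(k+1)}. \tag{4}$$
Section 3 shows that an unequal allocation is necessary.

### 2.2. Chaining bases for functional data

The building block is an orthonormal system of contrasts that is, in the following sense, as localized as the coordinate basis.

**Lemma 1.** *Let $\nu$ give positive mass to each point of a finite set. The mean-zero subspace of $L^2(\nu)$ has an orthonormal basis $(\psi_x)$ such that*
$$\sum_x\|\psi_x\|_{L^1(\nu)}\,|\psi_x|\le20 .$$

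For comparison, this sum equals $h$ for the Haar contrasts on $2^h$ equally weighted points.

Let $\mathcal S$ be a finite set with such a measure $\nu$. Put $N_\ell=\alpha^{-2^\ell}$, and let $R$ be the least $\ell\ge0$ with $N_\ell\ge|\mathcal S|$. A *chain* $\mathcal A$ is a sequence of successively finer partitions $\mathcal A_0,\dots,\mathcal A_R$ of $\mathcal S$ such that $|\mathcal A_\ell|\le N_\ell$ and $\mathcal A_R$ consists of singletons.

Each chain gives an ordered orthonormal basis $(\chi_k)$ of $L^2(\nu)$. First list the normalized indicators of the cells of $\mathcal A_0$. Then, for $\ell=0,\dots,R-1$ in turn and for each $A\in\mathcal A_\ell$, apply Lemma 1 to the children of $A$, viewed as points. List the resulting functions, extended by zero outside $A$.

For a centered Gaussian vector $X$ on $\mathcal S$, let $\Delta(A)=\max_{s,s'\in A}\operatorname{sd}\{X(s)-X(s')\}$. With $A_\ell(s)$ the cell of $\mathcal A_\ell$ containing $s$, define
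$$\operatorname{cost}(\mathcal A,X)=a\Big\{\sigma(X)+\max_s\sum_{\ell<R}2^{\ell/2}\Delta(A_\ell(s))\Big\}.$$

Given a shape $w$, take $\mathcal S=T$ and $\nu(\{t\})=w(t)^2/m$. The functions $\phi_k=w\chi_k$ then form a basis, which we call the *chaining basis* of $(\mathcal A,w)$.

### 2.3. Oracle inequalities

Our first result says that every band is, up to a constant, a coefficientwise Bonferroni band.

**Theorem 2.** *For every $\Sigma$ and every shape $w>0$ there is a basis such that, for all $\alpha\le1/2$ and with allocation (4),*
$$B\le C\,\frac{q_\alpha(W/w)}{\sqrt n}\,w .$$
*In particular, for every envelope $b$ there is a basis with $B\le Cb$.*

Take $w=1$. By (3), hard thresholding in this basis is never worse than the sample mean in supremum norm by more than a constant factor, whatever $f$ is. There is no logarithmic price for thresholding.

A basis fitted to the noise need not ignore the smoothness of $f$. Let $\mathcal P_1,\dots,\mathcal P_J$ be any successively finer partitions of $T$ ending with the singletons, and let $\Pi_j$ average over the cells of $\mathcal P_j$. Put
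$$\gamma_j=\alpha2^{-j-1}\ \ (j<J),\qquad\gamma_J=\alpha/2,\qquad Q_j=q_{\gamma_j}(\Pi_jW).$$
Thus $Q_j/\sqrt n$ is the stochastic error of the smoother $\Pi_j\bar Y$.

**Theorem 3.** *There are a basis and an allocation, not depending on $f$, such that $B\le Cq_\alpha(W)/\sqrt n$ and, for every $f$, with probability at least $1-\alpha$,*
$$\|\hat f-f\|_\infty\le C\min_{1\le j\le J}\Big\{\frac{Q_j}{\sqrt n}+(\log\log m)\sum_{l\ge j}\|f-\Pi_lf\|_\infty\Big\}.$$

**Corollary 4.** *Let $m=2^h$, $t_j=j/m$ and $\tau^2=\sigma_\varepsilon^2\log(m/\alpha)/(nm)$. There are a basis and an allocation with $B\le Cq_\alpha(W)/\sqrt n$ and the following property. Whenever $|f(s)-f(t)|\le M|s-t|^\beta$ for some $M$ and $0<\beta\le1$, with probability at least $1-\alpha$,*
$$\|\hat f-f\|_\infty\le C_\beta\Big\{\frac{q_\alpha(Z)}{\sqrt n}+\tau+(M\log\log m)^{\frac1{2\beta+1}}\tau^{\frac{2\beta}{2\beta+1}}\Big\}.$$

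*Remark.* Up to the iterated logarithm, this bound is within the minimax rate that Berger, Hermann and Holzmann (2023) found for processes with Hölder paths. Here $Z$ is any Gaussian process, and the estimator uses neither $M$ nor $\beta$. We do not know whether the factor $\log\log m$ can be removed.

### 2.4. Data adaptive basis selection

The bases above depend on $\Sigma$. To measure the price of not knowing it, define the loss of a basis as
$$\kappa(\phi,\Sigma)=\inf_{\text{allocations}}\frac{\sqrt n\,\|B\|_\infty}{q_\alpha(W)} .$$
Since $B$ is an envelope, $\kappa\ge1$. By Theorem 2, $\inf_\phi\kappa(\phi,\Sigma)\le C$.

**Theorem 5.** *The following hold uniformly in $m$, $\alpha$, $n\ge2$ and $L\ge1$.*

*(1) With the infimum taken over all bases $\hat\phi$ computed from $Y_1,\dots,Y_n$,*
$$\inf_{\hat\phi}\sup_{f,\Sigma}\mathbb E\,\kappa(\hat\phi,\Sigma)\asymp\Big\{1+\frac{\log m}{n+\log(1/\alpha)}\Big\}^{1/2}.$$

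*(2) With the infimum taken over all libraries $\mathcal L$ of at most $L$ bases,*
$$\inf_{\mathcal L}\sup_\Sigma\min_{\phi\in\mathcal L}\kappa(\phi,\Sigma)\asymp\Big\{1+\frac{\log m}{m^{-1}\log L+\log(1/\alpha)}\Big\}^{1/2}.$$

At a fixed level, of the order of $\log m$ curves are therefore necessary and sufficient for bounded loss. A library achieves bounded loss only if $\log L\gtrsim m\log m$, even when an oracle picks the basis from it.

### 2.5. Confidence bands

We now give a fully data-driven band. Measure its width by any norm such that $|g|\le|h|$ implies $\|g\|\le\|h\|$. The average width and the maximal width are examples. For $n\ge3$, the Helmert contrasts
$$U_i=\frac{Y_1+\dots+Y_i-iY_{i+1}}{\sqrt{i(i+1)}},\qquad1\le i<n,$$
are independent copies of $W$ and are independent of $\bar Y$. Let $n_1=\lfloor(n-1)/2\rfloor$ and $n_2=n-1-n_1$.

1. Evaluate $\|w\|\operatorname{cost}(\mathcal A,W/w)$ with $n_1^{-1}\sum_{i\le n_1}U_iU_i^\top$ in place of $\Sigma$. In a fixed enumeration of the pairs $(\mathcal A,w)$ with rational $w$, take the first pair whose value is within a factor 2 of the infimum. Let $(\hat\phi_k)$ be its chaining basis.
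2. Put $S_k^2=n_2^{-1}\sum_{i>n_1}\langle U_i,\hat\phi_k\rangle^2$. With allocation (4) and $z_{n_2}(\cdot)$ the upper Student quantile on $n_2$ degrees of freedom, set
$$\hat r_k=\frac{S_k\,z_{n_2}(\alpha_k/2)}{\sqrt n},\qquad\hat B=\sum_k\hat r_k|\hat\phi_k| .$$

**Theorem 6.** *(1) For all $n\ge3$, $m$, $f$ and $\Sigma$, the inequalities (3) hold for $\hat\phi_k$, $\hat r_k$ and $\hat B$ with probability at least $1-\alpha$. In particular, $\bar Y\pm\hat B$ is a simultaneous band for $f$ at level $1-\alpha$.*

*(2) If $n\ge C\log(m/\alpha)$, then with probability at least $1-e^{-cn}$,*
$$\|\hat B\|\le C\inf\{\|b\|:b\text{ is an envelope}\}.$$

The construction also works in the continuum.

**Theorem 7.** *Suppose that $Z$ has continuous paths on $[0,1]$, that $f\in L^2[0,1]$, and that the curves are observed completely and without error. There is an orthonormal basis of $L^2[0,1]$, made of simple Borel functions, such that with allocation (4)*
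$$B(t)=\sum_{k=1}^\infty r_k|\phi_k(t)|\le C\,\frac{q_\alpha(Z)}{\sqrt n}\qquad\text{for all }t.$$
*With probability at least $1-\alpha$, $|\bar Y-f|\le B$ almost everywhere.*

## 3. Worked examples

We compare Theorems 2 and 7 with the standard choices by direct calculation, for fixed $\alpha$. The last three examples hold for every allocation.

**Equal allocation.** Minkowski's inequality gives $\sum_k\sigma_k|\phi_k(t)|\ge\operatorname{sd}W(t)$. With $\alpha_k=\alpha/m$, the untruncated band is therefore never narrower than the pointwise Bonferroni band. If $W$ is constant in $t$, it loses a factor of order at least $\sqrt{\log m}$ in every basis.

**The Fourier basis with measurement error.** Here $|\phi_k|\le\sqrt2$, $\sum_k\phi_k(t)^2=m$ and $\sigma_k\ge\sigma_\varepsilon/\sqrt m$. Hence $\sqrt nB\ge z(\alpha/2)\sigma_\varepsilon\sqrt{m/2}$. A chaining basis gives $\sqrt nB\lesssim q_\alpha(Z)+\sigma_\varepsilon\sqrt{\log(m/\alpha)}$.

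**The Karhunen–Loève basis of Brownian motion.** With $\omega_k=(k-\frac12)\pi$, we have $\sigma_k|\phi_k(t)|=\sqrt2\,|\sin\omega_kt|/\omega_k$. Since $|\sin x|\ge(1-\cos2x)/2$, it follows that $B(t)=\infty$ for every $t\in(0,1]$.

**The Haar basis.** Let $m=2^h$ and $W=\sum_I\xi_Ig_I$, where the $g_I$ are the Haar contrasts scaled to take the values $0,\pm1$, and the $\xi_I$ are independent standard normal variables. Then $\operatorname{Var}W(t)=h$, so $q_\alpha(W)=O(h)$. The Haar basis diagonalizes $\Sigma$. Nevertheless, convexity of $z$ on $(0,1/2]$ gives
$$\sqrt n\,\|B\|_1\ge\sum_{d<h}z(\alpha2^{-d-1})\gtrsim h^{3/2}.$$

*Conclusions.* Decorrelating the coefficients does not make a coefficientwise band narrow. These comparisons concern the worst case over $f$, and truncation can do much better in a standard basis when $f$ is sparse in it. Our constants are large, and we make no claim about numerical performance or the time needed to find the best chain.

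## Appendix A. Proofs

We use two standard facts about a centered Gaussian process $X$. First,
$$q_\alpha(X)\asymp\mathbb E\|X\|_\infty+a\,\sigma(X). \tag{5}$$
The upper bound is Gaussian concentration. For the lower bound, $q_\alpha(X)\ge\sigma(X)z(\alpha/2)\gtrsim a\sigma(X)$, and the median of $\|X\|_\infty$ is at least $\mathbb E\|X\|_\infty-\sigma(X)$.

Second, by the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1), there are successively finer partitions $\mathcal T_i$ of the index set, with $|\mathcal T_0|=1$ and $|\mathcal T_i|\le2^{2^i}$, such that
$$\sup_s\sum_{i\ge0}2^{i/2}\Delta(T_i(s))\le C\,\mathbb E\|X\|_\infty. \tag{6}$$

Put $\lambda_k=\{2\log(k(k+1)/\alpha)\}^{1/2}$. Under (4) we have $z(\alpha_k/2)\le\lambda_k$.

**Lemma 8.** *Let $X$ be a centered Gaussian vector on $(\mathcal S,\nu)$. Let $(\chi_k)$ be the basis of a chain $\mathcal A$, and put $\sigma_k=\operatorname{sd}\int X\chi_k\,d\nu$. Then*

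*(i)* $\sum_k\lambda_k\sigma_k|\chi_k|\le80\operatorname{cost}(\mathcal A,X)$;

*(ii)* $\sum_k\|\chi_k\|_{L^1(\nu)}|\chi_k|\le1+20R$;

*(iii)* $\min_{\mathcal A}\operatorname{cost}(\mathcal A,X)\le Cq_\alpha(X)$.

**Proof.** If $k\le N_\ell$, then $k(k+1)/\alpha\le N_\ell^4$, so $\lambda_k\le\sqrt8\,a2^{\ell/2}$.

The normalized indicator of a cell $A\in\mathcal A_0$ has index at most $N_0$. It satisfies $\sigma_k\le\sigma(X)\|\chi_k\|_{L^1(\nu)}$ and $\|\chi_k\|_{L^1(\nu)}|\chi_k|=\mathbf 1_A$. These functions contribute at most $\sqrt8\,a\sigma(X)$ to (i) and $1$ to (ii).

A contrast attached to $A\in\mathcal A_\ell$ has index at most $|\mathcal A_{\ell+1}|\le N_{\ell+1}$, so $\lambda_k\le4a2^{\ell/2}$. It has mean zero and vanishes off $A$. Hence, for any $s_0\in A$,
$$\sigma_k=\operatorname{sd}\int\{X-X(s_0)\}\chi_k\,d\nu\le\Delta(A)\,\|\chi_k\|_{L^1(\nu)} .$$
By Lemma 1, the contrasts attached to $A$ contribute at most $80a2^{\ell/2}\Delta(A)\mathbf 1_A$ to (i) and $20\cdot\mathbf 1_A$ to (ii). Summing proves (i) and (ii).

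For (iii), choose $i_0\ge0$ with $2^{i_0}\le\log_2(1/\alpha)<2^{i_0+1}$, and set $\mathcal A_\ell=\mathcal T_{i_0+\ell}$ for $\ell<R$. Then $|\mathcal A_\ell|\le N_\ell$ and $a2^{\ell/2}\le\sqrt2\cdot2^{(i_0+\ell)/2}$. Now apply (6) and (5). ∎

### A.1. Proof of Lemma 1

The claim is unchanged when $\nu$ is rescaled, so let $\nu$ be a probability with masses $p_x$. Inner products in this proof are those of $L^2(\nu)$.

We first form disjoint groups $G_0,\dots,G_K$ with masses $P_0,\dots,P_K$. Let $G_0=\{x_0\}$, where $x_0$ is a heaviest point. As long as $P_{i-1}\le1/4$, form $G_i$ by adding unused points one at a time until its mass reaches $2P_{i-1}$. This is possible because the mass already used is at most $2P_{i-1}\le1/2$. No point weighs more than $P_0$, so
$$2P_{i-1}\le P_i\le3P_{i-1}\quad(1\le i\le K),\qquad P_K>1/4 .$$
Let $G'$ be the set of points left over.

Put $e_x=\mathbf 1_{\{x\}}/\sqrt{p_x}$ and $u_i=\mathbf 1_{G_i}/\sqrt{P_i}$, so that $u_0=e_{x_0}$. Let $D$ be the orthogonal map with $Du_0=u_K$ and $Du_i=u_{i-1}$ for $i\ge1$, which fixes every function orthogonal to all the $u_i$. Let $H$ be the reflection
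$$Hg=g-\langle g,1+u_K\rangle v,\qquad v=\frac{1+u_K}{1+\sqrt{P_K}} .$$
Then $Hu_K=-1$, $\int v\,d\nu=1$ and $0\le v\le P_K^{-1/2}\le2$. Since $HDe_{x_0}=-1$, the functions $\psi_x=HDe_x$, $x\ne x_0$, form an orthonormal basis of the mean-zero subspace.

Let $x\in G_i$ with $i\ge1$, and put $\rho_i=(P_{i-1}/P_i)^{1/2}\in[3^{-1/2},2^{-1/2}]$. Then $De_x=e_x+(p_x/P_i)^{1/2}(u_{i-1}-u_i)$. This function is orthogonal to $u_K=De_{x_0}$ and has integral $\rho_i\sqrt{p_x}$. Therefore
$$\frac{\psi_x}{\sqrt{p_x}}=\frac{\mathbf 1_{\{x\}}}{p_x}-\frac{\mathbf 1_{G_i}}{P_i}+\rho_i\Big(\frac{\mathbf 1_{G_{i-1}}}{P_{i-1}}-v\Big).$$
For $x\in G'$ we have $De_x=e_x$, so $\psi_x/\sqrt{p_x}=\mathbf 1_{\{x\}}/p_x-v$.

The normalized indicators in these formulas and $v$ are probability densities. Thus $\|\psi_x\|_{L^1(\nu)}\le(2+\sqrt2)\sqrt{p_x}$ in both cases. Moreover,
$$\sum_{x\ne x_0}\sqrt{p_x}\,|\psi_x|\le\mathbf 1_{G'}+\sum_{i=1}^K\big(2\cdot\mathbf 1_{G_i}+\rho_i^{-1}\mathbf 1_{G_{i-1}}\big)+v\le4+\sqrt3 .$$
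The claim follows because $(2+\sqrt2)(4+\sqrt3)<20$. ∎

### A.2. Proof of Theorem 2

Let $X=W/w$. In a chaining basis, $\langle W,\phi_k\rangle=\int X\chi_k\,d\nu$. Lemma 8(i) therefore gives
$$\sqrt nB\le\sum_k\lambda_k\sigma_k|\phi_k|\le80\operatorname{cost}(\mathcal A,W/w)\,w . \tag{7}$$
With Lemma 8(iii), this proves the theorem for any one level $\alpha$.

To treat all levels at once, use the basis built for the level $\alpha^\circ=\exp(-a_0^2)$, where $a_0=\max\{1,\mathbb E\|X\|_\infty/\sigma(X)\}$. By (5), $q_{\alpha^\circ}(X)\asymp a_0\sigma(X)\asymp\mathbb E\|X\|_\infty$. Passing from $\alpha^\circ$ to $\alpha$ multiplies each $\lambda_k$ by at most $\max(1,a/a_0)$. Hence
$$\sqrt nB\lesssim\max(a_0,a)\,\sigma(X)\,w\lesssim q_\alpha(X)\,w .$$
Finally, an envelope $b$ satisfies $q_\alpha(W/b)\le\sqrt n$. ∎

### A.3. Proof of Theorem 3

Let $V_j$ be the range of $\Pi_j$, and let $V_0=\{0\}$. Put $j_0=J$. Given $j_i$, let $j_{i+1}$ be the largest $1\le j<j_i$ with $Q_j\le Q_{j_i}/2$. If there is none, put $j_{i+1}=0$ and stop. The spaces $E_i=V_{j_i}\ominus V_{j_{i+1}}$ form an orthogonal decomposition of the space of functions on $T$.

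Each nonzero $E_i$ has an orthonormal basis $(\psi_x)_{x\in\mathcal S}$ with $\sum_x\|\psi_x\|_1|\psi_x|\le20$. To obtain it, apply Lemma 1 within each cell of $\mathcal P_{j_{i+1}}$, or use normalized indicators if $j_{i+1}=0$. Define
$$\nu(\{x\})=\|\psi_x\|_1^2,\qquad X(x)=\frac{\langle W,\psi_x\rangle}{\|\psi_x\|_1},\qquad\Psi\chi=\sum_x\chi(x)\|\psi_x\|_1\psi_x .$$
Since $\psi_x\in V_{j_i}$, we have $\|X\|_\infty\le\|\Pi_{j_i}W\|_\infty$. The map $\Psi$ is an isometry from $L^2(\nu)$ onto $E_i$. For all $c_k\ge0$ it satisfies
$$\langle W,\Psi\chi\rangle=\int X\chi\,d\nu,\qquad\|\Psi\chi\|_1\le\|\chi\|_{L^1(\nu)},\qquad\sum_kc_k|\Psi\chi_k|\le20\max_x\sum_kc_k|\chi_k(x)| .$$

Apply Lemma 8 to $X$ at level $\gamma_{j_i}$, with an optimal chain and with allocation (4) at that level. Put $\phi_k=\Psi\chi_k$. As $R\le1+\log_2\log_2m$, we get
$$\sum_{\phi_k\in E_i}r_k|\phi_k|\lesssim\frac{Q_{j_i}}{\sqrt n},\qquad\sum_{\phi_k\in E_i}\|\phi_k\|_1|\phi_k|\lesssim\log\log m . \tag{8}$$
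The combined allocation is valid because $\sum_j\gamma_j\le\alpha$. The $Q_{j_i}$ decrease geometrically in $i$, so $\sqrt nB\lesssim Q_J\lesssim q_\alpha(W)$ by (5).

Now fix $j$, and take $i$ with $j_{i+1}<j\le j_i$. Then $Q_{j_i}\le2Q_j$. By (8), the spaces $E_{i'}$ with $i'\ge i$ contribute at most $CQ_j/\sqrt n$ to the sum in (3).

For $i'<i$, put $l=j_{i'+1}\ge j$. Every $\phi_k\in E_{i'}$ is orthogonal to $V_l$, so $|\mu_k|\le\|f-\Pi_lf\|_\infty\|\phi_k\|_1$. By (8), the space $E_{i'}$ contributes at most $C(\log\log m)\|f-\Pi_lf\|_\infty$. Different $i'$ give different $l$, and the result follows. ∎

### A.4. Proof of Corollary 4

Write $\theta=q_\alpha(Z)/\sqrt n$ and $M'=M\log\log m$. Let $d_0$ be the least integer $d\in[0,h]$ with $\tau2^{d/2}\ge\theta$, and let $d_1$ be the least with $\tau2^{d/2}\ge M'2^{-d\beta}$. In either case take $h$ if there is none. By minimality,
$$\tau2^{d_0/2}\le\tau+\sqrt2\,\theta,\qquad\tau2^{d_1/2}\le\tau+\sqrt2\,(M')^{\frac1{2\beta+1}}\tau^{\frac{2\beta}{2\beta+1}} .$$

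Apply Theorem 3 with $\mathcal P_j$ the partition into $2^d$ consecutive equal blocks, where $d=d_0+j-1\le h$. This choice involves neither $M$ nor $\beta$.

Averaging does not increase $\|Z\|_\infty$ or $\sigma(Z)$, and $\sigma(\Pi_j\varepsilon)=\sigma_\varepsilon(2^d/m)^{1/2}$. Also $\log(1/\gamma_j)\le\min\{(j+2)a^2,\log(4m/\alpha)\}$. Thus (5) gives
$$Q_j/\sqrt n\lesssim\sqrt j\,\theta+\tau2^{d/2}\lesssim\theta+\tau2^{d/2}.$$
The last step holds because $\tau2^{d/2}\ge2^{(j-1)/2}\theta$ when $j\ge2$.

The approximation term in Theorem 3 is at most $C_\beta M'2^{-d\beta}$, and it vanishes for $d=h$. Taking $d=\max(d_0,d_1)$ completes the proof. ∎

### A.5. Proof of Theorem 5

**Upper bounds.** The coordinate basis with equal allocation has $\sqrt nB\le\sigma(W)\sqrt{2\log(m/\alpha)}$. By (5), its loss is at most $C(1+a^{-2}\log m)^{1/2}$. This settles (1) when $n\le a^2$ and (2) when $\log L<2ma^2$.

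In the remaining cases we use chaining bases with $w=1$. If $R\ge1$, then $a^22^{R-1}<\log m$. Hence, for every value of $R$,
$$a\sum_{\ell<R}2^{\ell/2}\le4\sqrt{\log m}. \tag{9}$$

For (1), let $\hat{\mathcal A}$ minimize the cost computed from $(n-1)^{-1}\sum_iU_iU_i^\top$. Let $\delta$ be the largest absolute difference between the empirical and true standard deviations of $W(s)-W(t)$.

For an $N$-row standard Gaussian matrix $G$, a standard Gaussian vector $g$ and a bounded set $\mathcal U$, the matrix deviation inequality (Liaw, Mehrabian, Plan and Vershynin, 2017) states that
$$\mathbb E\sup_{u\in\mathcal U}\Big|\,|Gu|-\sqrt N|u|\,\Big|\le C\,\mathbb E\sup_{u\in\mathcal U}|g^\top u| ,$$
where $|\cdot|$ is the Euclidean norm. Write $W(t)=v_t^\top g$ and take $\mathcal U=\{v_s-v_t\}$. This gives $\mathbb E\delta\lesssim q_\alpha(W)/\sqrt n$.

The term $a\sigma(W)$ is common to all chains, so (9) yields
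$$\operatorname{cost}(\hat{\mathcal A},W)\le\min_{\mathcal A}\operatorname{cost}(\mathcal A,W)+8\delta\sqrt{\log m}.$$
Now use (7) and Lemma 8(iii).

For (2), let $s\ge0$ be the largest integer with $2^{s+1}ma^2\le\log L$. Include one basis for each chain that satisfies $\mathcal A_\ell=\mathcal A_s$ for $s\le\ell<R$. There are at most $\prod_{\ell\le s}N_\ell^m\le L$ such chains.

If $s\ge R-1$, an optimal chain is among them. Otherwise, take an optimal chain $\mathcal A$ and replace $\mathcal A_\ell$ by $\mathcal A_s$ for $s<\ell<R$. By (9), its cost increases by at most
$$4\sqrt{\log m}\,\max_t\Delta(A_s(t))\le\frac{4\sqrt{\log m}}{a2^{s/2}}\operatorname{cost}(\mathcal A,W)\lesssim\Big(\frac{m\log m}{\log L}\Big)^{1/2}q_\alpha(W).$$
Apply (7) again.

**Lower bounds.** Since $\kappa\ge1$, we may assume $m\ge32$. We use processes $W(t_j)=v_j^\top g$, where $g\sim N(0,I_d)$ and the $v_j$ are unit vectors. As $\|W\|_\infty\le|g|$,
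$$q_\alpha(W)\le\sqrt d+\sqrt2\,a. \tag{10}$$

Given a basis, the numbers $o_{kj}=\phi_k(t_j)/\sqrt m$ form an orthogonal matrix. Put
$$s_k=\Big|\sum_jo_{kj}v_j\Big|=\sqrt m\,\sigma_k,\qquad F=\frac1m\sum_k\min(s_k,1).$$
We have $\sum_j|o_{kj}|\ge1$. In any allocation, fewer than $m/16$ indices have $\alpha_k>16\alpha/m$, and the others have $z(\alpha_k/2)\ge z(4/m)$. Consequently
$$\sqrt n\,\|B\|_\infty\ge\sqrt n\,\|B\|_1\ge\frac1m\sum_kz(\alpha_k/2)\,s_k\ge z(4/m)\Big(F-\frac1{16}\Big). \tag{11}$$
Here $z(4/m)\gtrsim\sqrt{\log m}$.

We need one moment estimate. Let $\eta_j$ be independent random signs, and let $V=|\sum_j\eta_jx_j|$ for vectors with $b=\sum_j|x_j|^2\le1$. Then $\mathbb EV^2=b$, $\mathbb EV^4\le3b^2$ and $\min(V,1)\ge V^2-V^4/4$. Therefore
$$\mathbb E\min(V,1)\ge b/4. \tag{12}$$

For (1), take $f=0$ and $d=2n$, and draw the $v_j$ independently and uniformly from the unit sphere. The data are $Y_i(t_j)=v_j^\top g_i$. Let $\Pi$ be the projection onto the orthogonal complement of $g_1,\dots,g_n$, which has dimension $n$.

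Replace each $v_j$ by $v_j-\Pi v_j+\eta_j\Pi v_j$. This preserves the joint law of the $v_j$ and $g_i$. It also leaves the data, and hence $\hat\phi$, unchanged. After the replacement, $s_k\ge|\sum_j\eta_jo_{kj}\Pi v_j|$. Applying (12) conditionally on everything except the signs gives
$$\mathbb EF\ge\frac1{4m}\,\mathbb E\sum_{k,j}o_{kj}^2|\Pi v_j|^2=\frac1{4m}\sum_j\mathbb E|\Pi v_j|^2=\frac18 .$$
By (10) and (11), the expected loss, averaged over this random $\Sigma$, is at least $c\{\log m/(n+a^2)\}^{1/2}$.

For (2), let the $md$ coordinates of the $v_j$ be independent and uniform on $\{\pm d^{-1/2}\}$. For a fixed basis, (12) gives $\mathbb EF\ge1/4$. Write $F=F_1-F_2$, where
$$F_1=\frac1m\sum_ks_k,\qquad F_2=\frac1m\sum_k(s_k-1)_+ .$$
Both are convex functions of the $md$ signs. By Cauchy–Schwarz and the orthogonality of $(o_{kj})$, both are Lipschitz with constant $(md)^{-1/2}$.

Talagrand's concentration inequality for convex Lipschitz functions of independent signs (Ledoux, 2001, Corollary 4.10) gives $\mathbb P(|F_i-\mathbb EF_i|>u)\le Ce^{-cmdu^2}$. Hence $\mathbb P(F<1/8)\le Ce^{-cmd}$.

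Take $d=\lceil C'(1+m^{-1}\log L)\rceil$ with $C'$ large. By the union bound, some choice of the $v_j$ has $F\ge1/8$ for every basis in the library. The claim follows from (10) and (11). ∎

### A.6. Proof of Theorem 6

Condition on $U_1,\dots,U_{n_1}$, which fixes the basis. If $\sigma_k>0$, then $\sqrt n(\hat\mu_k-\mu_k)/S_k$ has Student's distribution with $n_2$ degrees of freedom. If $\sigma_k=0$, then $\hat\mu_k=\mu_k$ almost surely. The union bound proves (1).

For (2), recall that the singular values of an $N\times r$ standard Gaussian matrix, $r\le N$, all lie within $\sqrt r+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $r\le2$ to each pair $(W(s),W(t))$, and with $r=1$ to each coefficient. When $n\ge C\log(m/\alpha)$, the following hold together with probability at least $1-e^{-cn}$:

- For all $s,t\in T$ and all real $x,y$, the standard deviation of $xW(s)+yW(t)$ estimated in Step 1 is within a factor 2 of the true one.
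- $S_k\le2\sigma_k$ for all $k$.

The first property makes the estimated and true costs agree within a factor 2, simultaneously for all $(\mathcal A,w)$. By Lemma 8(iii), the selected pair then satisfies, for every envelope $b$,
$$\|\hat w\|\operatorname{cost}(\hat{\mathcal A},W/\hat w)\le8\|b\|\min_{\mathcal A}\operatorname{cost}(\mathcal A,W/b)\lesssim\sqrt n\,\|b\| .$$

It remains to bound the Student quantiles. Replacing the $\chi^2_1$ numerator of the squared Student ratio by a $\chi^2_2$ variable shows that its two-sided tail at $x$ is at most $(1+x^2/n_2)^{-n_2/2}$. Since $\lambda_k^2\le4\log(m/\alpha)\le n_2$,
$$z_{n_2}(\alpha_k/2)^2\le n_2\big(e^{\lambda_k^2/n_2}-1\big)\le2\lambda_k^2 .$$
Thus $\sqrt n\,\hat r_k\le2\sqrt2\,\lambda_k\sigma_k$. Inequality (7) and the monotonicity of the norm give $\|\hat B\|\lesssim\|b\|$. ∎

### A.7. Proof of Theorem 7

Take partitions of $[0,1]$ satisfying (6) for $Z$. We first make them Borel. Assign to each $t$ a decreasing sequence of cells, choosing at each step the first child whose closure contains $t$. The points assigned to a given cell form a Borel subset of its closure.

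A continuous Gaussian process is continuous in mean square, so taking closures does not change $\Delta$. Any finite initial part of the sequence assigned to $t$ is the original sequence of some point. Hence (6) persists for the new partitions.

Next, intersect the $i$th partition with the $2^i$ dyadic intervals and give it the index $i+1$, keeping the trivial partition at index 0. The cardinality bounds persist, and the left side of (6) grows by a factor of at most $1+\sqrt2$.

Form the infinite chain $\mathcal A_\ell=\mathcal T_{i_0+\ell}$ as in Lemma 8(iii). Construct its orthonormal system for Lebesgue measure, ignoring cells of measure zero. The span contains all dyadic step functions, so the system is complete. The proof of Lemma 8 applies with $R=\infty$ and gives the bound on $B$.

On $\Omega$, every partial sum of the expansion of $\bar Y-f$ is bounded in absolute value by $B$. A subsequence converges to $\bar Y-f$ almost everywhere, which proves the last claim. ∎
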